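# A Short Proof of the Representation Theorem for Model Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

Model revision changes a finite base so that it accepts one set of models and rejects another. Ozaki and Ribeiro showed that, in any satisfaction system, four rationality postulates characterise the symmetric-differential revision operators. We give a short proof of this theorem. Two of the postulates amount to success for a padded input, and the minimality postulate is unaffected by the padding, so one lemma covers both directions and all three cases. We also give direct proofs of their compatibility results for description logic concepts. Finally, we show that their positive revision result for $\mathcal{ALC}$ does not carry over to $\mathcal{EL}_\bot$ when there are at least two concept names.

## 1 Introduction

Belief change describes a rational operator in two ways, by postulates and by a construction, and a representation theorem shows that the two agree (Alchourrón et al., 1985). In *model change*, beliefs form a finite base and new information arrives as sets of models. *Eviction* removes models, *reception* adds them, and *revision* does both at once.

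For revision, the representation theorem is due to Ozaki and Ribeiro (2026). Their construction has three cases, according to which part of the input the base already agrees with. The following example, adapted from one of theirs, suggests why the cases need no separate treatment.

**Example 1.** A librarian describes the items that may be borrowed by $\mathsf{Book}\sqcap\mathsf{Catalogued}$. She learns that a certain catalogued map may be borrowed and that a certain uncatalogued manuscript may not. Her concept already rejects the manuscript, so she should not give up any of its models. She can enforce this by listing all catalogued books, along with the map, as models to be accepted. The longer list demands no additional *change*, since she accepts those books already.

We call such an enlargement of the input *padding*. After the preliminaries (Sec. 2), we provide:

- direct proofs of the known results on eviction and reception for description logic (DL) concepts (Sec. 3);
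- our main contribution, a proof of the representation theorem by padding (Sec. 4, Lemma 8 and Theorem 10), which uses neither Sec. 3 nor any cited result; and
- a direct proof of the known revision result for $\mathcal{ALC}$ over finite signatures, and a counterexample for $\mathcal{EL}_\bot$ (Sec. 5).

**Related Work.** The closest work is Ozaki and Ribeiro (2026), to whom the revision postulates, the operators and the theorem belong. Theirs is the only earlier proof we know. It translates between the minimality postulate and symmetric differences five times: once for each of the three cases in one direction, and once for each of two kinds of operator in the other. We translate once, and apply the result to the padded input.

Eviction and reception come from Guimarães et al. (2023), and were studied for DL concepts by Ozaki and Ribeiro (2024, 2026). Our Secs. 3 and 5 keep several constructions of the 2026 paper, which we identify as they occur. Minimising symmetric differences under inclusion is a classical idea (Winslett, 1988; Satoh, 1988). For conjunctive queries, ten Cate et al. (2025) use such an order to repair a query from labelled examples. The concepts in Lemma 5 are the characteristic formulae of modal logic (see Goranko and Otto, 2007).

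## 2 Preliminaries

A *satisfaction system* $(\mathcal L,\mathfrak M,\models)$ consists of a language, a set of models, and a relation between models and subsets of the language, called *bases*. Let $\mathsf{mod}(\mathcal B)$ be the set of models of a base $\mathcal B$. The *finitely representable* sets form the family
$$\mathrm{FR}=\{\mathsf{mod}(\mathcal B)\mid \mathcal B\subseteq\mathcal L\text{ finite}\}.$$
For $M\subseteq\mathfrak M$, let $\mathrm{MaxFRSubs}(M)$ collect the maximal finitely representable subsets of $M$, and $\mathrm{MinFRSups}(M)$ its minimal finitely representable supersets. Symmetric difference is written $\oplus$.

**DL Concepts.** Fix a signature of concept names and role names. $\mathcal{EL}_\bot$ concepts are formed from $\top$, $\bot$ and concept names by $C\sqcap D$ and $\exists r.C$. $\mathcal{ALC}$ adds negation, and hence $\sqcup$ and $\forall$. The *depth* of a concept is its quantifier nesting depth, and $\exists r^n$ abbreviates $n$ copies of $\exists r$. Models are pointed interpretations with the usual semantics, and a finite base is identified with its conjunction.

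**Trees.** A *finite tree* is a finite pointed interpretation whose role edges form a directed tree rooted at the point, and in which only finitely many names are non-empty. The last condition is implicit in Ozaki and Ribeiro (2026), who identify finite trees with canonical models of concepts. For $n\le\infty$, let $L_n$ be the $r$-path with $n$ edges, pointed at its start, with all other names empty.

**Semantics.** Let $[M]$ be the closure of $M$ under bisimilarity, which is an equivalence relation. For the DL results we use three textbook facts (Blackburn et al., 2001, Ch. 2).

- **(F1)** Two points are bisimilar iff they satisfy the same concept names and, for every role $r$, each $r$-successor of either is bisimilar to an $r$-successor of the other.
- **(F2)** Bisimilar points satisfy the same $\mathcal{ALC}$ concepts.
- **(F3)** The truth of a concept of depth $k$ at a point depends only on the names in the concept and on the part of the interpretation reachable in at most $k$ steps.

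## 3 Eviction and Reception: DL Concepts

**Definition 2.** A class $\mathcal C$ of sets of models is *eviction-compatible* if $\mathrm{MaxFRSubs}(B\setminus M)\ne\emptyset$ for all $B\in\mathrm{FR}$ and $M\in\mathcal C$. It is *reception-compatible* if $\mathrm{MinFRSups}(B\cup M)\ne\emptyset$ for all such $B$ and $M$.

This section reproves the classification in Table 1.

| Logic and class | Eviction | Reception |
|---|---|---|
| $\mathcal{EL}_\bot$, all sets | yes (Thm. 3) | no (Thm. 4) |
| $\mathcal{EL}_\bot$, sets of finite trees | yes (Thm. 3) | yes (Thm. 3) |
| $\mathcal{ALC}$, all sets | no (Thm. 4) | no (Thm. 4) |
| $\mathcal{ALC}$, finite sets of finite trees, finite signature | yes (Thm. 6) | yes (Thm. 6) |

*Table 1: The classification of Ozaki and Ribeiro (2026). The negative entries assume at least one role name.*

For $\mathcal{EL}_\bot$ we use their counting argument, which serves both operations.

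**Theorem 3.** *Over any signature, $\mathcal{EL}_\bot$ is eviction-compatible in the class of all sets of models, and reception-compatible in the class of all sets of finite trees.*

*Proof.* An $\mathcal{EL}_\bot$ concept true at a finite tree $t$ contains no $\bot$, uses only names that are non-empty in $t$, and has depth at most the height of $t$. There are finitely many such concepts up to equivalence. This follows by induction on depth, since each is a conjunction of concept names and concepts $\exists r.D$ with $D$ of smaller depth. Hence $t$ lies in only finitely many members of $\mathrm{FR}$.

For reception, if $M=\emptyset$, take $B$. Otherwise the representable supersets of $B\cup M$ all contain a fixed finite tree. They thus form a finite family, which includes $\mathfrak M$ and so has a minimal member.

For eviction, if $\emptyset$ is the only representable subset of $B\setminus M$, it is maximal. Otherwise take a non-empty one, $\mathsf{mod}(C)$. It contains a finite tree, namely the syntax tree of $C$ read as an interpretation. Only finitely many representable sets therefore lie between $\mathsf{mod}(C)$ and $B\setminus M$, and we take a maximal one. ∎

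The witnesses (a) and (c) below are those of Ozaki and Ribeiro. In (b) we use only the paths of even length, which avoids having to describe paths up to bisimulation.

**Theorem 4.** *$\mathcal{ALC}$ is neither reception- nor eviction-compatible in any class containing one of the following sets:*

- *(a) $\{L_\infty\}$, over a signature with a role name $r$;*
- *(b) $\{L_0,L_2,L_4,\dots\}$, over a signature with a role name $r$;*
- *(c) $\{L_0\}$, over an infinite signature.*

*In case (a), $\mathcal{EL}_\bot$ is not reception-compatible either.*

*Proof.* Let $M$ be the given set, and let $C$, of depth $k$, hold throughout $M$. We exhibit a concept $D$ that holds throughout $M$, and a model that violates $D$ but, by (F3), satisfies $C$.

- (a) Take $D=\exists r^{k+1}.\top$ and the model $L_k$.
- (b) Take $D=\neg\exists r^{2k+1}.\top\sqcup\exists r^{2k+2}.\top$ and the model $L_{2k+1}$.
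- (c) Some concept name $A$ or role name $s$ is absent from $C$. Take $D=\neg A$ and $L_0$ with the label $A$ added, or $D=\neg\exists s.\top$ and $L_0$ with an $s$-loop added.

Then $M\subseteq\mathsf{mod}(C\sqcap D)\subsetneq\mathsf{mod}(C)$. Thus $\mathrm{MinFRSups}(M)=\emptyset$, and reception fails for the base $\bot$. Argument (a) stays within $\mathcal{EL}_\bot$. In $\mathcal{ALC}$, complementation maps $\mathrm{MaxFRSubs}(\mathfrak M\setminus M)$ onto $\mathrm{MinFRSups}(M)$, so eviction fails for the base $\top$. ∎

As in the original, the positive results for $\mathcal{ALC}$ rest on characteristic formulae.

**Lemma 5.** *Over a finite signature, if $M$ is a finite set of finite trees, then $[M]$ is finitely representable in $\mathcal{ALC}$.*

*Proof.* For a finite tree $t$, let $S$ be the set of concept names true at its root, and $t_r$ the set of subtrees at the $r$-children of the root. Define $K_t$ recursively as the conjunction of

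- $A$ for each $A\in S$, and $\neg A$ for every other concept name;
- $\exists r.K_u$ for each role $r$ and each $u\in t_r$; and
- $\forall r.\bigsqcup_{u\in t_r}K_u$ for each role $r$, where an empty disjunction is $\bot$.

By (F1) and induction on height, $\mathsf{mod}(K_t)=[\{t\}]$. So $\bigsqcup_{t\in M}K_t$ represents $[M]$. ∎

**Theorem 6.** *Over a finite signature, $\mathcal{ALC}$ is reception- and eviction-compatible in the class of finite sets of finite trees.*

*Proof.* By Lemma 5, $B\cup[M]$ and $B\setminus[M]$ are representable. By (F2), the first is contained in every representable superset of $B\cup M$, and the second contains every representable subset of $B\setminus M$. ∎

## 4 Model Revision

We now work in an arbitrary satisfaction system. A *binary class* $\mathcal C$ is a collection of pairs $(P,N)$ of sets of models, where $P$ is to be accepted and $N$ rejected. An *operator* $\mathsf{rev}$ on $\mathcal C$ assigns a finite base to each finite base $\mathcal B$ and each $(P,N)\in\mathcal C$. For a given input, write
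$$B=\mathsf{mod}(\mathcal B),\qquad Z=\mathsf{mod}(\mathsf{rev}(\mathcal B,P,N)).$$
Both sets are in $\mathrm{FR}$.

**Definition 7** (Ozaki and Ribeiro, 2026). An operator is *rational* if it satisfies the following on every input.

- **success:** $P\subseteq Z$ and $N\cap Z=\emptyset$.
- **vacuous-expansion:** if $P\subseteq B$, then $Z\subseteq B$.
- **vacuous-removal:** if $N\cap B=\emptyset$, then $B\subseteq Z$.
- **circumspection:** for all sets of models $X^-,X^+$ with
$$N\cap B\subseteq X^-\subseteq B\setminus Z\quad\text{and}\quad P\setminus B\subseteq X^+\subseteq Z\setminus B,\tag{1}$$
if $(B\setminus X^-)\cup X^+\neq Z$, then $(B\setminus X^-)\cup X^+\notin\mathrm{FR}$.

A binary class is *revision-compatible* if it admits a rational operator.

The original wording of circumspection asks for disjoint sets $X^+,X^-\in\mathcal C$. Disjointness follows from (1). The members of $\mathcal C$ are pairs rather than sets of models, and the original proofs let $X^+,X^-$ range over arbitrary sets of models. We do the same.

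The *candidates* for a pair, and the order in which they are compared, are
$$\chi(P,N)=\{Y\in\mathrm{FR}\mid P\subseteq Y,\ N\cap Y=\emptyset\},\qquad Y\preceq_B Y'\iff B\oplus Y\subseteq B\oplus Y'.$$
This is a partial order, as $B\oplus Y$ determines $Y$. The next lemma is the pointwise form of Ozaki and Ribeiro's characterisation of *naïve* operators, those that always return a minimal member of $\chi(P,N)$. We need it for all pairs, whether or not they lie in $\mathcal C$.

**Lemma 8.** *Let $B,P,N\subseteq\mathfrak M$ and $Z\in\chi(P,N)$. Then circumspection holds for $B,P,N,Z$ iff $Z$ is $\preceq_B$-minimal in $\chi(P,N)$.*

*Proof.* Pairs with $X^-\subseteq B$ and $X^+\cap B=\emptyset$ correspond bijectively to sets $Y=(B\setminus X^-)\cup X^+$, via $X^-=B\setminus Y$ and $X^+=Y\setminus B$.

The upper bounds in (1) say that $Y\preceq_B Z$, that is, $Y$ agrees with $B$ wherever $Z$ does. Since $Z$ is a candidate, such a $Y$ contains $P\cap B$ and avoids $N\setminus B$. The lower bounds say that $Y$ contains $P\setminus B$ and avoids $N\cap B$. Hence (1) is equivalent to
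$$Y\preceq_B Z,\qquad P\subseteq Y,\qquad N\cap Y=\emptyset.$$
So circumspection says precisely that no candidate $Y\ne Z$ has $Y\preceq_B Z$. ∎

The operators in the representation theorem minimise over the candidates for a padded pair.

**Definition 9** (Ozaki and Ribeiro, 2026). Let
$$
(P^*,N^*)=\begin{cases}
(P,\ N\cup(\mathfrak M\setminus B)) & \text{(i) if } P\subseteq B,\\
(P\cup B,\ N) & \text{(ii) if } P\not\subseteq B\text{ and }N\cap B=\emptyset,\\
(P,\ N) & \text{(iii) otherwise,}
\end{cases}
$$
and let $R(B,P,N)=\min_{\preceq_B}\chi(P^*,N^*)$. An operator is *symmetric-differential* if $Z\in R(B,P,N)$ on every input.

**Theorem 10** (Representation theorem). *In any satisfaction system, an operator on any binary class is rational iff it is symmetric-differential.*

*Proof.* Fix an input. Circumspection mentions the pair only through $P\setminus B$ and $N\cap B$, and padding changes neither:
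$$P^*\setminus B=P\setminus B,\qquad N^*\cap B=N\cap B.$$
So Lemma 8, applied to $(P^*,N^*)$, gives
$$Z\in R(B,P,N)\iff Z\in\chi(P^*,N^*)\ \text{ and circumspection holds for }B,P,N,Z.$$
The condition $Z\in\chi(P^*,N^*)$ is success, together with $Z\subseteq B$ in case (i) and $B\subseteq Z$ in case (ii). These are exactly the first three postulates, except that vacuous-removal is omitted when $P\subseteq B$. That instance follows from circumspection: if $P\subseteq B$ and $N\cap B=\emptyset$, then $X^-=X^+=\emptyset$ satisfy (1), and $B\in\mathrm{FR}$ forces $Z=B$. ∎

In particular, every symmetric-differential operator is naïve. The original proof uses this without argument when it verifies circumspection. Here it is a consequence of Theorem 10 and Lemma 8.

The link with eviction and reception can also be read off.

**Corollary 11.** *A binary class $\mathcal C$ is revision-compatible iff $R(B,P,N)\neq\emptyset$ for all $B\in\mathrm{FR}$ and $(P,N)\in\mathcal C$. Moreover, for $B\in\mathrm{FR}$,*
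$$R(B,\emptyset,N)=\mathrm{MaxFRSubs}(B\setminus N),\qquad R(B,P,\emptyset)=\mathrm{MinFRSups}(B\cup P).$$

*Proof.* By Theorem 10, a rational operator is a choice, for each input separately, of a finite base for a member of $R(B,P,N)$. This gives the first claim.

The pair $(\emptyset,N)$ falls under case (i). Its padded candidates are the representable subsets of $B\setminus N$, on which $\preceq_B$ is reverse inclusion. If $P\not\subseteq B$, then $(P,\emptyset)$ falls under case (ii). Its padded candidates are the representable supersets of $B\cup P$, on which $\preceq_B$ is inclusion. If $P\subseteq B$, both sides of the last identity are $\{B\}$. ∎

Suppose that a revision-compatible class contains $(P,\emptyset)$ and $(\emptyset,N)$ whenever it contains $(P,N)$. By the corollary, its first components form a reception-compatible class and its second components an eviction-compatible one. Any reception or eviction operator on these classes that selects from $\mathrm{MinFRSups}$ or $\mathrm{MaxFRSubs}$, respectively, extends to a rational revision operator. This recovers the connection established by Ozaki and Ribeiro.

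## 5 Revision: DL Concepts

By (F2), success in either DL requires $[P]\cap[N]=\emptyset$. Disjoint finite sets of finite trees can violate this: an unlabelled root with one unlabelled $r$-leaf is bisimilar to one with two. This is the negative revision result of Ozaki and Ribeiro.

Their positive result is stated under the standing assumption that every pair has a candidate, which implies $[P]\cap[N]=\emptyset$. It is therefore contained in the next theorem, whose proof uses their formula for the outcome.

**Theorem 12.** *Fix a finite signature. Let $\mathcal C$ be a binary class in which each component of each pair is a finite set of finite trees, or the bisimulation closure of such a set. For $\mathcal{ALC}$, the class $\mathcal C$ is revision-compatible iff $[P]\cap[N]=\emptyset$ for all $(P,N)\in\mathcal C$.*

*Proof.* Necessity was noted above. For sufficiency, let $Z=(B\setminus[N])\cup[P]$. This set is representable by Lemma 5, and satisfies success because $[P]\cap[N]=\emptyset$. By (F2), $P\subseteq B$ implies $[P]\subseteq B$, and $N\cap B=\emptyset$ implies $[N]\cap B=\emptyset$. This gives vacuous-expansion and vacuous-removal.

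Again by (F2), every candidate $Y$ contains $[P]$ and avoids $[N]$, so
$$B\oplus Z=([P]\setminus B)\cup([N]\cap B)\subseteq B\oplus Y.$$
Thus $Z$ is the least candidate, and Lemma 8 gives circumspection. ∎

Ozaki and Ribeiro leave the corresponding question for $\mathcal{EL}_\bot$ open. With two concept names the answer is negative. The obstacle is the absence of disjunction, which they also exploit to separate naïve from rational operators. For a concept name $A$, let $t_A$ be the one-point tree labelled only by $A$.

**Proposition 13.** *Suppose the signature has distinct concept names $A$ and $A'$. Let $(P,N)$ be $(\{t_{A'}\},\{L_0\})$, or the pair of bisimulation closures of these sets. In $\mathcal{EL}_\bot$ this pair has a candidate, but no binary class containing it is revision-compatible.*

*Proof.* The set $\mathsf{mod}(A')$ is a candidate. Now revise the base $A$, which no member of $N$ satisfies. By vacuous-removal and success, the resulting concept holds at both $t_A$ and $t_{A'}$. No name is non-empty in both trees, so the concept contains no name and no $\bot$. It is therefore equivalent to $\top$ and holds at $L_0$, contradicting success. ∎

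## 6 Conclusion

Circumspection depends on the input pair only through the changes that the pair demands. The two vacuity postulates can be imposed by padding the pair without demanding further change. Together these observations reduce the representation theorem to one lemma on minimal candidates. Proposition 13 shows that padding may eliminate every candidate, and it would be of interest to describe the binary classes for which this never happens in $\mathcal{EL}_\bot$.
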